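# The exact worst-case rates of circumcentered and alternating outer-approximate projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The circumcentered approximate-reflection method (CARM) and the approximate method of alternating projections (AMAP) seek a point common to a closed convex set and an affine subspace of $\mathbb R^n$, using outer-approximate projections onto the convex set. Both are known to converge linearly under a Lipschitzian error bound. For every error bound constant $\omega\in(0,1)$ and every approximation parameter $\gamma\in[0,1)$, we determine their worst-case R-linear asymptotic constants exactly. The constant of AMAP is a root of a quadratic. That of CARM is determined by the distances from a disk to a family of rays in $\mathbb R^3$, and lies between two explicit bounds. Both constants are attained, and both are smaller than the bound previously given for CARM. We also show that the worst case of CARM is strictly better than that of AMAP, and that a constant overrelaxation makes it worse.

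## 1 Introduction

We study the convex feasibility problem
$$\text{find } x^*\in S:=K\cap U,$$
where $K\subset\mathbb R^n$ is closed and convex, $U$ is an affine subspace and $S\neq\emptyset$. By Pierra's product space construction [14], this covers any finite family of closed convex sets with a common point.

The circumcentered-reflection method (CRM) was proposed in [6] and shown to solve this problem in [7]. Its rate under an error bound was estimated in [3]. Since projecting onto $K$ may be expensive, Araújo [1] replaced the exact projection by an outer-approximate one in the sense of Fukushima [11]. Such a point defines a separating hyperplane and reduces the distance to $K$ by a factor $\gamma<1$. This turns CRM into CARM, and alternating projections into AMAP.

Suppose that $\operatorname{dist}(x,K)\ge\omega\operatorname{dist}(x,S)$ on $U$, and put $\tau:=(1-\gamma)\omega$. Then [1, Theorem 7.6] bounds the R-linear asymptotic constants by
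$$\sqrt{1-\tau^2}\quad\text{for AMAP},\qquad \sqrt{\frac{1-\tau^2}{1+\tau^2}}\quad\text{for CARM}.\tag{1.1}$$
The journal version [2] gives bounds of the same form for general separating operators, and linear rates for later variants appear in [4, 12]. Sharp constants are known for two subspaces and exact projections. In the worst case they are $1-\omega^2$ for alternating projections [13] and $(1-\omega^2)/(1+\omega^2)$ for CRM started in $U$ [8]. We know of no sharp constant for either method when $\gamma>0$, which is the case of interest here.

Under the hypotheses of [1, Theorem 7.6], we replace (1.1) by the best possible constants $\rho_{\rm A}$ and $\rho_{\rm C}$, for all $\omega$ and $\gamma$. For AMAP,
$$\rho_{\rm A}=\tfrac12\Big(1-\omega^2+2\gamma\omega^2+\sqrt{(1-\omega^2)\big(1-\omega^2+4\gamma(1-\gamma)\omega^2\big)}\Big).\tag{1.2}$$
The constant $\rho_{\rm C}$ of CARM is given in Definition 3.1. Writing $\omega=\sin\theta$, it satisfies
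$$\frac{1-\xi^2\tan^2\theta}{1+\xi^2\tan^2\theta}\le\rho_{\rm C}\le\frac{1-\xi^2\sin^2\theta}{1+\xi^2\sin^2\theta},\qquad \xi:=\frac{1-\gamma^2}{1+\gamma\sqrt{2-\gamma^2}}.\tag{1.3}$$

We prove that $\rho_{\rm C}<\rho_{\rm A}\le1-\tau^2$. Thus AMAP already beats the bound given for CARM in (1.1), and it takes the exact constants to separate the two methods. For small $\omega$, the iteration counts implied by (1.1) drop by a factor of about $2$ for AMAP and about $1.6$ to $2$ for CARM, and no further gain is possible. The constant $\rho_{\rm C}$ is not obtained by substituting $\tau$ for $\omega$ in the subspace rate (Remark 7.2). We also show that a constant overrelaxation, a device suggested in [1, Section 9], cannot improve the worst case of CARM.

The error allowed in an approximate projection depends on the current distance to $K$, which depends on the earlier steps. We therefore average a whole sequence into a single self-similar step. Describing a step by a Gram matrix is an idea from performance estimation [10, 15]; see [9] for its use with inexact search directions. We also use the fact that a convergent Fejér monotone sequence approaches its limit along normal directions [5].

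Section 2 recalls the two methods, and Section 3 defines the two constants. Section 4 contains the averaging argument. Sections 5 and 6 prove the upper bounds and build the slowest instances for AMAP and CARM, respectively. The main theorem is in Section 7, and Section 8 closes with some remarks.

## 2 Preliminary concepts

### 2.1 Notation

We write $P_X$ for the orthogonal projector onto a closed convex set $X$, and $R_U:=2P_U-\mathrm{Id}$. The ray spanned by $c$ is $\mathbb R_+c$, and $e_1,e_2,e_3$ is the canonical basis of $\mathbb R^3$. The *polar angle* of $z\in\mathbb R^3$ is that of $(z_1,z_2)$. Known results are labeled as facts.

### 2.2 CARM and AMAP

**Definition 2.1** (Outer-approximate projector [1, Definition 4.1])**.** A map $\tilde P:\mathbb R^n\to\mathbb R^n$ is an *outer-approximate projector* for $K$ with parameter $\gamma\in[0,1)$ if, for all $x$,

(i) $\operatorname{dist}(\tilde P(x),K)\le\gamma\operatorname{dist}(x,K)$;

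(ii) $\langle x-\tilde P(x),z-\tilde P(x)\rangle\le0$ for all $z\in K$.

Let $\tilde R:=2\tilde P-\mathrm{Id}$ and $x^0\in U$. AMAP iterates $x^{k+1}=P_U\tilde P(x^k)$. CARM iterates $x^{k+1}=\tilde C(x^k)$, where $\tilde C(x)$ is the circumcenter of $x$, $\tilde R(x)$ and $R_U\tilde R(x)$. Both maps fix the points of $S$.

**Fact 2.2** (The CARM step [1, Lemma 5.1])**.** *Let $x\in U\setminus K$ and $p=\tilde P(x)$. Then $\tilde C(x)$ is well defined and is the projection of $x$ onto $\{z\in U\mid\langle x-p,z-p\rangle=0\}$. Equivalently,*
$$\tilde C(x)=x+\frac{\|p-x\|^2}{\|P_Up-x\|^2}\,(P_Up-x).\tag{2.1}$$

**Lemma 2.3** (One-step relations)**.** *Let $x\in U\setminus K$, $p=\tilde P(x)$ and $z\in S$. If $y=P_Up$, then*
$$\langle p-y,y-z\rangle=0,\qquad\langle x-y,y-z\rangle\ge\|p-y\|^2.\tag{2.2}$$
*If $y=\tilde C(x)$, then*
$$\langle p-x,p-y\rangle=0,\qquad\langle p-y,y-z\rangle\ge0,\qquad\langle x-y,y-z\rangle\ge0.\tag{2.3}$$
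*In both cases,*
$$\|y-z\|^2\le\|p-z\|^2\le\|x-z\|^2-\|x-p\|^2.\tag{2.4}$$

*Proof.* If $y=P_Up$, then $p-y$ is orthogonal to $x-y$ and to $y-z$. So (2.2) follows by expanding $\langle x-p,p-z\rangle\ge0$.

If $y=\tilde C(x)$, the equality in (2.3) is part of Fact 2.2. It turns Definition 2.1(ii) into $\langle x-p,y-z\rangle\ge0$. By (2.1), $P_Up=\mu x+(1-\mu)y$ with $\mu\in[0,1)$. Since $y-z$ is parallel to $U$,
$$\langle x-p,y-z\rangle=(1-\mu)\langle x-y,y-z\rangle,\qquad\langle p-y,y-z\rangle=\mu\langle x-y,y-z\rangle,$$
which proves (2.3).

The two inequalities in (2.4) follow from $\langle p-y,y-z\rangle\ge0$ and from Definition 2.1(ii). □

### 2.3 Error bound and linear convergence

**Assumption EB** (Error bound)**.** *The set $S$ is nonempty, and $\omega\in(0,1)$ satisfies $\operatorname{dist}(x,K)\ge\omega\operatorname{dist}(x,S)$ for all $x\in U$.*

In [1] it is also required that $\operatorname{dist}(z,U)\ge\omega\operatorname{dist}(z,S)$ for all $z\in K$. Our upper bounds do not use this inequality, and our examples satisfy it. From now on, $\omega=\sin\theta$ with $\theta\in(0,\pi/2)$, and $\gamma\in[0,1)$ is fixed.

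The *asymptotic constant* of a sequence $x^k\to x^*$ is $\limsup_k\|x^k-x^*\|^{1/k}$.

**Fact 2.4** (Linear convergence [1, Section 7.2])**.** *Under Assumption EB, every AMAP or CARM sequence is Fejér monotone with respect to $S$ and converges to some $x^*\in S$, with asymptotic constant less than $1$.*

*Proof.* Definition 2.1(i) gives $\|x-\tilde P(x)\|\ge\tau\operatorname{dist}(x,S)$ on $U$. By (2.4), the sequence is Fejér monotone and
$$\operatorname{dist}^2(x^{k+1},S)\le(1-\tau^2)\operatorname{dist}^2(x^k,S).$$
Fejér monotonicity yields $\|x^j-x^k\|\le2\operatorname{dist}(x^k,S)$ for $j\ge k$, and the claim follows. □

We do not use the finer estimate of [1, Proposition 7.4]. Its proof bounds $\operatorname{dist}(\tilde C(x),K)$ by $\|\tilde C(x)-\tilde P(x)\|$, which need not hold when $\tilde P(x)\notin K$. The bounds (1.1) will follow from Theorem 7.1.

## 3 The two constants

For $\rho\in[0,1]$, let $\phi\in[0,\pi/4]$ satisfy $\rho=\cos2\phi$, and put $s:=\sin2\phi$ and $u:=\tan\phi$. Then
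$$\rho=\frac{1-u^2}{1+u^2},\qquad s=(1+\rho)u.$$
In $\mathbb R^3$, let $\hat x:=(\rho,s,0)$ and $\hat y:=(\rho,0,0)$. Let $D$ be the vertical disk with diameter $[\hat x,\hat y]$:
$$D:=\{p\mid p_1=\rho,\ p_2^2+p_3^2\le sp_2\}=\{p\mid p_1=\rho,\ \|p\|^2\le\langle p,\hat x\rangle\}.$$
Finally, consider the circular cone $\Lambda:=\{z\mid z_3\ge\omega\|z\|\}$ and the unit vectors
$$c(\delta):=(\cos\theta\cos\delta,\ \cos\theta\sin\delta,\ \sin\theta)$$
on its boundary.

**Definition 3.1** (The constants $\rho_{\rm A}$ and $\rho_{\rm C}$)**.** For $\rho\in[0,1]$, let
$$\Gamma_{\rm A}(\rho):=\rho-\cot\theta\sqrt{\rho(1-\rho)},\qquad
\Gamma_{\rm C}(\rho):=\min_{p\in D,\ \delta\in[0,\phi]}\frac{\operatorname{dist}(p,\mathbb R_+c(\delta))}{\sqrt{1-\cos^2\theta\cos^2\delta}}.\tag{3.1}$$
We define $\rho_{\rm A}$ and $\rho_{\rm C}$ as the largest $\rho\in[0,1]$ with $\Gamma_{\rm A}(\rho)\le\gamma$ and $\Gamma_{\rm C}(\rho)\le\gamma$, respectively.

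The function $\Gamma_{\rm A}$ is convex, vanishes at $0$ and at $\cos^2\theta$, and equals $1$ at $1$. Hence $\cos^2\theta\le\rho_{\rm A}<1$ and $\Gamma_{\rm A}(\rho_{\rm A})=\gamma$. Thus $\rho_{\rm A}$ is the larger root of $\omega^2(\rho-\gamma)^2=(1-\omega^2)\rho(1-\rho)$, which is (1.2).

To treat $\Gamma_{\rm C}$, put $\rho_0:=(1-\omega^2)/(1+\omega^2)$, so that $\rho\ge\rho_0$ means $u\le\omega$. We will also need the point
$$p^\circ:=(\rho,\ \rho u,\ u\sqrt\rho),$$
which lies on the boundary circle of $D$ and has polar angle $\phi$.

**Lemma 3.2** (Estimates for $\Gamma_{\rm C}$)**.** *Let $\rho\in[\rho_0,1)$. Then $\operatorname{dist}(D,\Lambda)\ge(\omega-u)\cos\phi$ and $\Gamma_{\rm C}(\rho)<\rho$. Moreover,*
$$\frac{\omega-u}{\sqrt{\omega^2+u^2}}\le\Gamma_{\rm C}(\rho)\le\frac{\sqrt{1-u^2}\,\big(\omega\sqrt{1-u^2}-u\cos\theta\big)}{\sqrt{\omega^2+u^2}}.\tag{3.2}$$

*Proof.* The unit vector $\nu:=(\omega\cos\phi,\omega\sin\phi,-\cos\theta)$ satisfies $\langle\nu,z\rangle\le0$ on $\Lambda$. The disk $D$ has center $(\rho,s/2,0)$ and radius $s/2$, so
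$$\min_{p\in D}\langle\nu,p\rangle=\cos^3\phi\,\big(\omega-u\sqrt{1+u^2-\omega^2}\big).$$
Since $u\le\omega$, we have $1+u^2-\omega^2\le1-2u(\omega-u)\le(1-u(\omega-u))^2$. The minimum is therefore at least $\cos^3\phi\,(\omega-u)(1+u^2)=(\omega-u)\cos\phi$. This proves the first claim.

The denominator in (3.1) is largest at $\delta=\phi$, where it equals $\cos\phi\sqrt{\omega^2+u^2}$. This gives the lower bound in (3.2).

The point $p^\circ$ lies in the plane spanned by the orthonormal vectors $c(\phi)$ and $\nu$, and both of its coordinates in this basis are nonnegative. Using $\sqrt\rho=\cos\phi\sqrt{1-u^2}$, we obtain
$$\operatorname{dist}(p^\circ,\mathbb R_+c(\phi))=\langle\nu,p^\circ\rangle=\cos\phi\sqrt{1-u^2}\,\big(\omega\sqrt{1-u^2}-u\cos\theta\big).$$
This gives the upper bound in (3.2).

Finally, the quotient in (3.1) equals $\rho$ for $p=\hat y$ and $\delta=0$. The gradient of $\operatorname{dist}(\cdot,\mathbb R_+c(0))$ at $\hat y$ is $(\omega,0,-\cos\theta)$, and the boundary circle of $D$ has tangent $e_3$ there. Moving up the circle decreases the quotient, so $\Gamma_{\rm C}(\rho)<\rho$. □

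The function $\Gamma_{\rm C}$ is continuous and $\Gamma_{\rm C}(1)=1$. By (3.2), it vanishes at $\rho_0$ and is positive on $(\rho_0,1)$. Consequently,
$$\rho_0\le\rho_{\rm C}<1,\qquad\Gamma_{\rm C}(\rho_{\rm C})=\gamma,$$
and $\rho_{\rm C}=\rho_0$ if and only if $\gamma=0$.

## 4 Averaging a sequence into one step

In the next definition the origin stands for the limit point, and $x,y$ stand for consecutive iterates. The vector $p$ represents the approximate projection, $q$ a nearby point of $K$, and $a$ the distance from $x$ to $K$.

**Definition 4.1** (Configuration)**.** Let $\rho\in(0,1)$. A *$\rho$-configuration* $(x,y,p,q,a)$ consists of four vectors of a Euclidean space, with $x\ne0$, and a number $a>0$, such that

(C1) $\|y\|=\rho\|x\|$;

(C2) $a\le\|x-tq\|$ and $\rho a\le\|y-tq\|$ for all $t\ge0$;

(C3) $\|q-t_1x-t_2y\|\ge\omega\|q\|$ for all $t_1,t_2\ge0$.

After squaring, each of these conditions is linear in $a^2$ and in the Gram matrix of $x,y,p,q$.

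**Proposition 4.2** (Averaging)**.** *Under Assumption EB, let $(x^k)$ be an AMAP or CARM sequence with asymptotic constant $\rho>0$. Then there is a $\rho$-configuration with*
$$\|x\|=1,\qquad\|p-q\|\le\gamma a,$$
*which satisfies, with $z=0$, the relations (2.2) in the case of AMAP and (2.3) in the case of CARM.*

*Proof.* Translate so that $x^*=0$, which makes $U$ a linear subspace. By Fact 2.4, $\rho<1$. Since $\rho>0$, no iterate lies in $S$. Consider the closed convex cones
$$T:=\operatorname{cl}(\mathbb R_+K),\qquad N:=\{v\in U\mid\langle v,z\rangle\le0\text{ for all }z\in S\}.$$

*Step 1: passing to the cones.* Fejér monotonicity gives $\|x^k-z\|\ge\|z\|$ for $z\in S$, that is, $\langle x^k/\|x^k\|,z\rangle\le\|x^k\|/2$. So all cluster points of $x^k/\|x^k\|$ lie in $N$, and
$$\operatorname{dist}(x^k,N)=o(\|x^k\|).\tag{4.1}$$

As $t\downarrow0$, the sets $t^{-1}K$ increase, and their union is dense in $T$. Hence the $1$-Lipschitz functions $v\mapsto t^{-1}\operatorname{dist}(tv,K)$ converge to $\operatorname{dist}(\cdot,T)$, uniformly on the unit sphere. With $a_k:=\operatorname{dist}(x^k,T)$, we get
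$$\operatorname{dist}(x^k,K)=a_k+o(\|x^k\|).\tag{4.2}$$

If $v\in N$, then $\operatorname{dist}(tv,S)=t\|v\|$, so Assumption EB gives $\operatorname{dist}(v,T)\ge\omega\|v\|$. Thus nonzero vectors of $N$ and $T$ make angles of at least $\theta$, and
$$\|q-v\|\ge\omega\max\{\|q\|,\|v\|\}\qquad\text{for all }q\in T,\ v\in N.\tag{4.3}$$

Put $p^k:=\tilde P(x^k)$ and $q^k:=P_Tp^k$. The numbers $\|x^{k+1}\|$, $\|p^k\|$, $\|q^k\|$ and $a_k$ are all at most $\|x^k\|$. For fixed $t,t_1,t_2\ge0$, the inclusion $K\subset T$, Definition 2.1(i) and (4.1)–(4.3) give
$$\begin{aligned}
&a_k^2\le\|x^k-tq^k\|^2,\qquad a_{k+1}^2\le\|x^{k+1}-tq^k\|^2,\\
&a_k^2\ge\omega^2\|x^k\|^2-o(\|x^k\|^2),\\
&\|p^k-q^k\|^2\le\gamma^2a_k^2+o(\|x^k\|^2),\\
&\|q^k-t_1x^k-t_2x^{k+1}\|^2\ge\omega^2\|q^k\|^2-o(\|x^k\|^2).
\end{aligned}\tag{4.4}$$

*Step 2: choosing weights.* Let $b_k:=\rho^{-2k}\|x^k\|^2$, so that $\limsup b_k^{1/k}=1$. For every integer $j\ge2$ there is $m\ge j$ with $\sum_{k\ge m}b_k>jb_m$, where the sum may be infinite. Otherwise the tails of the series would be finite and would eventually shrink by the factor $1-1/j$ at every index, contradicting $\limsup b_k^{1/k}=1$.

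By monotone convergence, there is then $r\in(\rho,\rho+1/j)$ with
$$j\,r^{-2m}\|x^m\|^2<Z:=\sum_{k\ge m}r^{-2k}\|x^k\|^2<\infty.$$
Set $w_k:=r^{-2k}/Z$ for $k\ge m$. With all sums taken over $k\ge m$, we have $\sum w_k\|x^k\|^2=1$ and $w_m\|x^m\|^2<1/j$. Shifting the index gives
$$\sum w_k\|x^{k+1}\|^2=r^2\big(1-w_m\|x^m\|^2\big),\qquad\sum w_ka_{k+1}^2=r^2\Big(\sum w_ka_k^2-w_ma_m^2\Big).\tag{4.5}$$

*Step 3: taking the limit.* The matrices $\sum w_k\operatorname{Gram}(x^k,x^{k+1},p^k,q^k)$ are positive semidefinite and bounded independently of $j$. Along a subsequence $j\to\infty$, they converge to the Gram matrix of some $x,y,p,q\in\mathbb R^4$, and $\sum w_ka_k^2\to a^2$ for some $a\ge0$.

We have $\|x\|=1$, and (4.5) gives $\|y\|=\rho$ and $\sum w_ka_{k+1}^2\to\rho^2a^2$. Now multiply (4.4), and (2.2) or (2.3) with $z=0$, by $w_k$, sum, and pass to the limit. The error terms vanish because $m\to\infty$. We obtain $a\ge\omega$ and all the asserted relations. □

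## 5 AMAP under error bound

The following estimate will also serve to compare the two methods.

**Lemma 5.1** (Distance to a ray)**.** *Let $\|y\|=\rho\in(0,1)$, $p-y\perp y$ and $\|p-y\|^2\le\rho(1-\rho)$. If a unit vector $c$ makes an angle $\beta\in(0,\pi/2)$ with $y$, then*
$$\operatorname{dist}(p,\mathbb R_+c)\ge\sin\beta\,\Big(\rho-\cot\beta\sqrt{\rho(1-\rho)}\Big).$$

*Proof.* The unit vector $\nu:=(y/\rho-c\cos\beta)/\sin\beta$ is orthogonal to $c$. So the distance is at least
$$\langle p,\nu\rangle=\rho\sin\beta-\cot\beta\,\langle p-y,c\rangle.$$
Since $p-y\perp y$, we have $\langle p-y,c\rangle\le\|p-y\|\sin\beta$. □

**Proposition 5.2** (Worst case of AMAP)**.** *Under Assumption EB, every AMAP sequence has asymptotic constant at most $\rho_{\rm A}$. There is an instance in $\mathbb R^2$ with $S=\{0\}$ and $\|x^k\|=\rho_{\rm A}^k$ for all $k$.*

*Proof.* Let $\rho>0$ be the asymptotic constant, and take the configuration of Proposition 4.2. By (2.2), $p-y\perp y$ and $\|p-y\|^2\le\langle x-y,y\rangle\le\rho(1-\rho)$.

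Suppose first that $\langle q,y\rangle\le0$. Since $a\le1$ by (C2),
$$\gamma\ge\|p-q\|\ge\langle p-q,y\rangle/\rho\ge\rho\ge\Gamma_{\rm A}(\rho).$$
Otherwise, the angle $\beta$ between $q$ and $y$ lies in $[\theta,\pi/2)$ by (C3), and $a\le\sin\beta$ by (C2). Lemma 5.1 then gives $\gamma\sin\beta\ge\|p-q\|\ge\Gamma_{\rm A}(\rho)\sin\beta$. In both cases $\Gamma_{\rm A}(\rho)\le\gamma$, so $\rho\le\rho_{\rm A}$.

For the example, let $\rho=\rho_{\rm A}$, $U=\mathbb R\times\{0\}$, $c=(\cos\theta,\sin\theta)$ and $K=\mathbb R_+c$. Assumption EB holds with $S=\{0\}$. Take $x=(1,0)$ and $p=(\rho,\sqrt{\rho(1-\rho)})$. Then
$$\operatorname{dist}(p,K)=\omega\Gamma_{\rm A}(\rho)=\gamma\operatorname{dist}(x,K).$$
Moreover $\langle x-p,p\rangle=0$, and $\langle x-p,c\rangle\le0$ because $\rho\ge\cos^2\theta$. Define $\tilde P(tx):=tp$ for $t>0$, and $\tilde P:=P_K$ elsewhere. This map satisfies Definition 2.1, and AMAP started at $x$ generates $x^k=\rho^kx$. □

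## 6 CARM under error bound

### 6.1 The upper bound

We call a $\rho$-configuration *circumcentered* if it satisfies

(C4) $\langle p-x,p-y\rangle\le0\le\langle p-y,y\rangle$.

Its *slack* is $\langle x-y,y\rangle$. By Proposition 4.2, CARM produces circumcentered configurations with nonnegative slack.

For two tuples $\mathcal A=(x,y,p,q,a)$ and $\mathcal A'=(x',y',p',q',a')$ and for $\varepsilon\ge0$, define
$$\mathcal A\oplus\varepsilon\mathcal A':=\Big((x,\varepsilon x'),\ (y,\varepsilon y'),\ (p,\varepsilon p'),\ (q,\varepsilon q'),\ \sqrt{a^2+\varepsilon^2a'^2}\Big).$$
Gram matrices add under this operation, with weights $1$ and $\varepsilon^2$. Hence each of (C1)–(C4) passes from the two tuples to their sum, and slacks add with the same weights.

**Proposition 6.1** (Accuracy of circumcentered configurations)**.** *Let $\rho\in(\rho_0,1)$.*

(i) *Every circumcentered $\rho$-configuration with nonnegative slack satisfies $\|p-q\|\ge\Gamma_{\rm C}(\rho)\,a$.*

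(ii) *Every minimizer $(p,\delta)$ in (3.1) satisfies $\|p-\hat y\|^2\le\rho(1-\rho)$.*

*Proof.* We first minimize over a larger set of directions. Let
$$\Sigma:=\{c\in\Lambda\mid\|c\|=1,\ 0\le c_2\le uc_1\},\qquad g:=\min_{p\in D,\ c\in\Sigma}\frac{\operatorname{dist}(p,\mathbb R_+c)}{\sqrt{1-c_1^2}}.\tag{6.1}$$
By Lemma 3.2, $0<g\le\Gamma_{\rm C}(\rho)<\rho$.

*Step 1: if the slack is zero, then $\|p-q\|\ge ga$.* Scale so that $\|x\|=1$. In suitable orthonormal coordinates, $y=\rho e_1$ and $x=\rho e_1+se_2$. Let $W$ be the planar cone generated by $x$ and $y$.

Put $c:=q/\|q\|$. If $q=0$, let $c$ be a unit vector orthogonal to $W$, enlarging the space if necessary. Then $\|p-q\|\ge\operatorname{dist}(p,\mathbb R_+c)$, and (C2) and (C3) give
$$\max\{\langle c,e_1\rangle,\langle c,x\rangle\}\le\sqrt{1-a^2},\qquad\|P_Wc\|\le\cos\theta.\tag{6.2}$$
We now modify $(p,c)$ four times. Each change preserves (6.2) and does not increase $\operatorname{dist}(p,\mathbb R_+c)$.

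(a) Write $p=p_1e_1+w$ with $w\perp e_1$. Condition (C4) says that $p_1\ge\rho$ and $(p_1-\rho)^2+\|w\|^2\le s\langle w,e_2\rangle$. Multiply $p$ by $\rho/p_1\le1$. Afterwards $p_1=\rho$ and $\|w\|^2\le s\langle w,e_2\rangle$.

(b) Let $\bar p$ and $\bar c$ be the components of $p$ and $c$ in the plane of $e_1,e_2$, and let $v:=P_W\bar c=P_Wc$. Since $0\le\langle w,e_2\rangle\le s$, we have $\bar p\in W$. Hence $\langle\bar p,\bar c\rangle\le\langle\bar p,v\rangle$. Also $\|v\|\le\|\bar c\|$. Replace $p$ and $c$ by the vectors
$$(\bar p,\ \|p-\bar p\|)\in D,\qquad\big(v,\ \sqrt{1-\|v\|^2}\big)\in\Lambda$$
of $\mathbb R^3$, and identify $x$ with $\hat x$. The norms are unchanged and $\langle p,c\rangle$ does not decrease. The bounds (6.2) clearly persist if $v=\bar c$ or $v=0$. Otherwise $v$ lies on an edge of $W$, and $\|v\|$ equals one of the two inner products in (6.2), so they persist again.

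(c) Let $M$ be the reflection of $\mathbb R^3$ in the plane orthogonal to $\hat x-e_1$. It exchanges $\hat x$ and $e_1$, and it preserves $W$, $\Lambda$ and (6.2). If $\langle p,\hat x\rangle>\rho$, replace $(p,c)$ by $(p',Mc)$, where
$$p':=\frac{\rho}{\langle p,\hat x\rangle}\,Mp.$$
Then $p'_1=\rho$ and $\|p'\|^2\le\rho^2/\langle p,\hat x\rangle=\langle p',\hat x\rangle<\rho$, so $p'\in D$. The distance to the ray is multiplied by $\rho/\langle p,\hat x\rangle<1$.

(d) Now $\langle p,\hat x-e_1\rangle\le0$. If $\langle c,\hat x-e_1\rangle>0$, replace $c$ by $Mc$. This does not decrease $\langle p,c\rangle$.

At the end, $p\in D$, $c\in\Sigma$ and $a\le\sqrt{1-c_1^2}$. This proves Step 1.

If (c) and (d) are applied to a minimizer of (6.1), the final value of $c_1$ equals the initial one. Since (c) would strictly reduce the positive distance, every minimizer of (6.1) has $\langle p,\hat x\rangle\le\rho$. Therefore
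$$\|p-\hat y\|^2=\|p\|^2-\rho^2\le\rho(1-\rho).\tag{6.3}$$

*Step 2: $g=\Gamma_{\rm C}(\rho)$.* Take a minimizer $(p,c)$ of (6.1). Let $q$ be the projection of $p$ onto $\mathbb R_+c$, and let $a:=\sqrt{1-c_1^2}$. Then $\mathcal A:=(\hat x,\hat y,p,q,a)$ is a circumcentered configuration with zero slack and $\|p-q\|=ga$. Moreover $q\ne0$, because $ga<\rho\le\|p\|$.

Suppose that $c_3>\omega$. Then $\mathcal A$ satisfies the squared form of (C3) with the uniform margin $(c_3^2-\omega^2)\|q\|^2>0$. For small $a'>0$, the tuple $\mathcal A':=(\hat x,\hat y,p^\circ,p^\circ,a')$ has zero slack and satisfies (C1), (C2) and (C4). Because of the margin, $\mathcal A\oplus\varepsilon\mathcal A'$ also satisfies (C3) when $\varepsilon>0$ is small. Step 1 applied to this sum gives
$$g^2a^2\ge g^2(a^2+\varepsilon^2a'^2),$$
which is false. Hence $c_3=\omega$, that is, $c=c(\delta)$ for some $\delta\in[0,\phi]$. So $g=\Gamma_{\rm C}(\rho)$, and (ii) follows from (6.3).

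*Step 3: removing the slack.* In $\mathcal A$, replace $\hat x$ by $e_2$, and call the result $\mathcal B$. Conditions (C1) and (C3) still hold. Condition (C2) holds because $c_2\le c_1$. Condition (C4) holds because
$$\langle p-e_2,p-\hat y\rangle=p_2^2+p_3^2-p_2\le(s-1)p_2\le0.$$
Thus $\mathcal B$ is a circumcentered configuration with slack $-\rho^2<0$ and $\|p-q\|=ga$.

Let $\mathcal A''=(x'',y'',p'',q'',a'')$ be any circumcentered configuration with nonnegative slack. Choose $\varepsilon\ge0$ so that $\mathcal A''\oplus\varepsilon\mathcal B$ has zero slack. By Step 1,
$$\|p''-q''\|^2+\varepsilon^2g^2a^2\ge g^2(a''^2+\varepsilon^2a^2),$$
which proves (i). □

### 6.2 A slowest instance

We will turn a minimizer of (3.1) into a sequence that zigzags between two rays. The set $K$ must then contain both $c(\delta)$ and its mirror image $c(2\phi-\delta)$. The next lemma shows that the mirror image lies on the correct side of the separating hyperplane.

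**Lemma 6.2** (Separation at a minimizer)**.** *For $\rho=\rho_{\rm C}$, there is a minimizer $(p,\delta)$ in (3.1) such that $\delta>0$, $p_3>0$, $p_2^2+p_3^2=sp_2$ and*
$$(s-p_2)\sin(2\phi-\delta)\le p_3\tan\theta.\tag{6.4}$$

*Proof.* Write $c=c(\delta)$, and let $q$ be the projection of $p$ onto $\mathbb R_+c$. We first find a minimizer with $q\neq0$ and
$$p_2^2+p_3^2=sp_2,\qquad q_2=(1+\kappa)p_2-\tfrac12\kappa s,\qquad q_3=(1+\kappa)p_3\tag{6.5}$$
for some $\kappa\ge0$.

If $\gamma=0$, then $u=\omega$, and by the proof of Lemma 3.2 we can take $\delta=\phi$, $p=q=p^\circ$ and $\kappa=0$.

If $\gamma>0$, take any minimizer. Then $p\ne q$, and $q\ne0$ because $\Gamma_{\rm C}(\rho)<\rho$. In particular $q_1>0$. Since $p-q\perp q$, the vector $p-q$ is not parallel to $e_1$. As $p$ is the point of $D$ nearest to $q$, it lies on the boundary circle, and $(q_2-p_2,q_3-p_3)$ is a positive multiple of the outer normal $(p_2-s/2,p_3)$. This is (6.5) with $\kappa>0$.

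In both cases $q_3>0$, so $p_3>0$ and $0<p_2<s$. Let $\ell:=\sqrt{q_1^2+q_2^2}$. We have
$$\frac{p_3}{s-p_2}=\frac{p_2}{p_3},\qquad\tan\theta=\frac{q_3}{\ell},\qquad\sin(2\phi-\delta)=\frac{sq_1-\rho q_2}{\ell}.$$
Hence, by (6.5), inequality (6.4) is equivalent to
$$sq_1-\rho q_2\le q_2+\tfrac12\kappa s.\tag{6.6}$$
If $\delta=\phi$, then $sq_1=(1+\rho)q_2$ and we are done. So assume $\delta<\phi$, in which case $\gamma>0$ and $\kappa>0$.

With $p$ fixed, consider
$$F(\delta'):=\operatorname{dist}^2(p,\mathbb R_+c(\delta'))-\gamma^2(1-\cos^2\theta\cos^2\delta').$$
This function is nonnegative on $[0,\phi]$ and vanishes at $\delta$. Near $\delta$ the squared distance equals $\|p\|^2-\langle p,c(\delta')\rangle^2$, so
$$\tfrac12F'(\delta)=\rho q_2-p_2q_1-\gamma^2c_1c_2.$$
For $\delta=0$ this would be negative, which is impossible. Hence $\delta>0$ and $F(\delta)=F'(\delta)=0$. Eliminating $\gamma$ from these two equations gives
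$$\|p-q\|^2=\Big(\frac\rho{q_1}-\frac{p_2}{q_2}\Big)Q,\qquad Q:=q_2^2+q_3^2.\tag{6.7}$$

Put
$$\eta:=\frac{\rho}{q_1}-1,\qquad\sigma:=\frac{(2+\kappa)s}{2q_2},\qquad I:=p_2q_2+p_3q_3.$$
From (6.5),
$$I=\tfrac12(2+\kappa)sp_2,\qquad Q=(1+\kappa)sp_2+\tfrac14\kappa^2s^2=sq_2\big(1+\tfrac12\kappa\sigma\big),$$
and $\|p-q\|^2=\eta^2q_1^2+\frac14\kappa^2s^2$. The orthogonality $p-q\perp q$ reads
$$\eta q_1^2=Q-I=\tfrac14\kappa s(2p_2+\kappa s)=\frac{\kappa s^2(2+\kappa)(1+\kappa\sigma)}{4(1+\kappa)\sigma},\tag{6.8}$$
so $\eta>0$. Equation (6.7) becomes
$$\eta(Q-I)+\tfrac14\kappa^2s^2=\Big(\eta+1-\frac{p_2}{q_2}\Big)Q,$$
that is, $\eta I=p_2\big(Q/q_2-(1+\kappa)s\big)$. Solving for $\eta$ and then using (6.8), we find
$$\eta=\frac{\kappa(\sigma-2)}{2+\kappa},\qquad\frac{s^2}{q_1^2}=\frac{4(1+\kappa)\,\sigma(\sigma-2)}{(2+\kappa)^2(1+\kappa\sigma)}.\tag{6.9}$$
In particular, $\sigma>2$.

Let $E:=(1+\kappa)+(1+\kappa\sigma)$. The two sides of (6.6) are
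$$sq_1-\rho q_2=\frac{q_2}{2+\kappa}\,(2-\kappa)(\sigma-1)q_1,\qquad q_2+\tfrac12\kappa s=\frac{q_2}{2+\kappa}\,E.$$
It therefore suffices to prove $E\ge2(\sigma-1)q_1$. We have $E^2\ge4(1+\kappa)(1+\kappa\sigma)\ge4$, and $1=\rho^2+s^2\ge q_1^2+s^2$ because $\eta>0$. With (6.9), this gives
$$\frac{E^2}{q_1^2}\ge E^2\Big(1+\frac{s^2}{q_1^2}\Big)\ge4+\frac{16(1+\kappa)^2}{(2+\kappa)^2}\,\sigma(\sigma-2)\ge4(\sigma-1)^2,$$
as required. □

The construction below also covers overrelaxation. Replacing $\tilde P$ by $\mathrm{Id}+\alpha(\tilde P-\mathrm{Id})$ dilates the triangle that defines $\tilde C(x)$ by the factor $\alpha$ about $x\in U$. The iteration becomes
$$x^{k+1}=x^k+\alpha\big(\tilde C(x^k)-x^k\big),\tag{6.10}$$
and $\alpha=1$ is CARM.

**Proposition 6.3** (A slowest instance)**.** *For every $\alpha\in[1,2)$ there are $K,U\subset\mathbb R^3$ satisfying Assumption EB with $S=\{0\}$, an outer-approximate projector with parameter $\gamma$, and a point $x^0\in U$, for which (6.10) gives*
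$$\|x^k\|=r^k\quad\text{for all }k,\qquad r:=\sqrt{\rho_{\rm C}^2+(\alpha-1)^2(1-\rho_{\rm C}^2)}.$$

*Proof.* Let $\rho=\rho_{\rm C}$, take $(p,\delta)$ from Lemma 6.2, and let $U:=\mathbb R^2\times\{0\}$. The point
$$x^+:=\hat x+\alpha(\hat y-\hat x)=(\rho,-(\alpha-1)s,0)$$
has norm $r<1$ and polar angle $-\psi$ for some $\psi\in[0,2\phi)$. Let $V\subset\mathbb R^2$ be the closed sector of polar angles $[\delta-\psi,\,2\phi-\delta]$, an interval contained in $(-\pi/2,\pi/2)$. Define
$$K:=\{(v,h)\mid v\in V,\ h\ge\|v\|\tan\theta\}.$$
This is a closed convex cone contained in $\Lambda$. Hence $S=\{0\}$, and both inequalities of the error bound in [1] hold.

We check that $p$ satisfies Definition 2.1 at $\hat x$. Every nonzero $v\in V$ makes an angle of at least $\delta$ with $\hat x$, so $\langle\hat x,z\rangle\le\cos\theta\cos\delta\,\|z\|$ for $z\in K$. Since $c(\delta)\in K$ and $\Gamma_{\rm C}(\rho)=\gamma$,
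$$\operatorname{dist}(p,K)\le\gamma\sqrt{1-\cos^2\theta\cos^2\delta}\le\gamma\operatorname{dist}(\hat x,K).$$
Next, $\langle\hat x-p,p\rangle=0$. So for $z=(v,h)\in K$, inequality (6.4) gives
$$\langle\hat x-p,z-p\rangle=(s-p_2)v_2-p_3h\le\|v\|\big((s-p_2)\sin(2\phi-\delta)-p_3\tan\theta\big)\le0.$$

Since $\|p-\hat x\|^2=s(s-p_2)$ and $P_Up-\hat x=-(s-p_2)e_2$, formula (2.1) sends $\hat x$ to $\hat y$. Thus (6.10) sends $\hat x$ to $x^+$.

Let $M'$ be the reflection of $\mathbb R^3$ that fixes $e_3$ and maps the polar angle $\beta$ to $2\phi-\psi-\beta$. It preserves $K$ and $U$, and $x^+=rM'\hat x$. At the distinct points $x^k:=(rM')^k\hat x$, define $\tilde P(x^k):=(rM')^kp$, and let $\tilde P:=P_K$ elsewhere. The similarity $rM'$ preserves $K$ and $U$. Hence $\tilde P$ satisfies Definition 2.1, and $(x^k)$ is the sequence generated by (6.10). □

## 7 Comparing CARM and AMAP

We can now state the main result. Recall that $\tau=(1-\gamma)\omega$, and that $\rho_{\rm A}$ and $\rho_{\rm C}$ depend only on $\omega$ and $\gamma$.

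**Theorem 7.1** (Exact worst-case rates of CARM and AMAP)**.** *Let $\omega\in(0,1)$ and $\gamma\in[0,1)$.*

(i) *Let a closed convex set $K$ and an affine subspace $U$ of $\mathbb R^n$ satisfy Assumption EB with constant $\omega$. For every outer-approximate projector with parameter $\gamma$ and every starting point in $U$, AMAP and CARM converge to points of $K\cap U$, with asymptotic constants at most $\rho_{\rm A}$ and $\rho_{\rm C}$, respectively.*

(ii) *Both bounds are attained, the first in $\mathbb R^2$ and the second in $\mathbb R^3$.*

(iii) *The constants satisfy*
$$\rho_{\rm C}<\rho_{\rm A}\le1-\tau^2<\sqrt{\frac{1-\tau^2}{1+\tau^2}}.$$

(iv) *The constant $\rho_{\rm A}$ is given by (1.2), and $\rho_{\rm C}$ satisfies (1.3).*

*Proof.* (i) Convergence is Fact 2.4, and the bound for AMAP is Proposition 5.2. Suppose that a CARM sequence has asymptotic constant $\rho>\rho_{\rm C}$. Then $\rho\in(\rho_0,1)$. Propositions 4.2 and 6.1(i) give a configuration with
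$$\Gamma_{\rm C}(\rho)\,a\le\|p-q\|\le\gamma a,\qquad a>0.$$
This contradicts the maximality of $\rho_{\rm C}$.

(ii) Use Proposition 5.2, and Proposition 6.3 with $\alpha=1$.

(iii) If $\gamma=0$, then $\rho_{\rm C}=\rho_0<1-\omega^2=\rho_{\rm A}$. If $\gamma>0$, let $\rho=\rho_{\rm C}$ and take $(p,\delta)$ from Lemma 6.2. The angle $\beta$ between $c(\delta)$ and $\hat y$ satisfies $\cos\beta=\cos\theta\cos\delta$, so $\theta<\beta<\pi/2$. Proposition 6.1(ii) and Lemma 5.1 yield
$$\gamma=\frac{\operatorname{dist}(p,\mathbb R_+c(\delta))}{\sin\beta}\ge\rho-\cot\beta\sqrt{\rho(1-\rho)}>\Gamma_{\rm A}(\rho).$$
Since $\Gamma_{\rm A}(\rho_{\rm A})=\gamma$, the definition of $\rho_{\rm A}$ gives $\rho_{\rm C}<\rho_{\rm A}$.

The equation $\Gamma_{\rm A}(\rho_{\rm A})=\gamma$ can be rewritten as
$$\tau=\sqrt{1-\rho_{\rm A}}\,\Big(\sin\theta\sqrt{1-\rho_{\rm A}}+\cos\theta\sqrt{\rho_{\rm A}}\Big).\tag{7.1}$$
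The second factor is at most $1$ by the Cauchy–Schwarz inequality, so $\rho_{\rm A}\le1-\tau^2$. The last inequality in (iii) amounts to $1-\tau^4<1$.

(iv) Formula (1.2) was obtained in Section 3. The function $t\mapsto(1-t)/\sqrt{1+t^2}$ is strictly decreasing on $[0,1]$ and takes the value $\gamma$ at $t=\xi$. The lower estimate in (3.2), applied at $\rho=\rho_{\rm C}$, therefore gives $u\ge\xi\omega$. This is the upper bound in (1.3).

For the lower bound, put $u:=\xi\tan\theta$ and $\rho:=(1-u^2)/(1+u^2)$. If $u>\omega$, then $\rho<\rho_0\le\rho_{\rm C}$. If $u\le\omega$, the upper estimate in (3.2) gives
$$\Gamma_{\rm C}(\rho)\le\frac{\omega-u\cos\theta}{\sqrt{\omega^2+u^2}}\le\frac{1-\xi}{\sqrt{1+\xi^2}}=\gamma,$$
so again $\rho\le\rho_{\rm C}$. □

**Remark 7.2** (Small error bound constants)**.** The second factor in (7.1) is at least $\cos^2\theta$. Together with (1.3), this shows that as $\omega\to0$, uniformly in $\gamma$,
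$$1-\rho_{\rm A}=(1-\gamma)^2\omega^2\,\big(1+O(\omega^2)\big),\qquad1-\rho_{\rm C}=2\xi^2\omega^2\,\big(1+O(\omega^2)\big).$$
The corresponding leading terms for the bounds (1.1) are $\frac12(1-\gamma)^2\omega^2$ and $(1-\gamma)^2\omega^2$. Moreover,
$$0.9\le\frac{\xi}{1-\gamma}=\frac{1+\gamma}{1+\gamma\sqrt{2-\gamma^2}}\le1.$$
The left inequality follows from $\sqrt{2-\gamma^2}\le\frac{17}{12}-\frac38\gamma^2$ and $22\gamma\le8+27\gamma^3$, both consequences of the arithmetic–geometric mean inequality. These estimates give the factors quoted in the introduction.

For $0<\gamma<1$ we have $\xi<1-\gamma$, so $\rho_{\rm C}>(1-\tau^2)/(1+\tau^2)$ for small $\omega$. Thus the subspace rate of [8], with $\tau$ in place of $\omega$, is not a valid bound for CARM.

**Corollary 7.3** (Constant overrelaxation)**.** *Let $\omega\in(0,1)$, $\gamma\in[0,1)$ and $\alpha\in(1,2)$. Over the instances of Theorem 7.1(i), the worst-case asymptotic constant of the overrelaxed iteration (6.10) is strictly larger than that of CARM.*

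*Proof.* The number $r$ in Proposition 6.3 exceeds $\rho_{\rm C}$. □

## 8 Final remarks

Theorem 7.1 gives the best R-linear asymptotic constants that Definition 2.1 and Assumption EB can guarantee for CARM and AMAP. They are asymptotic constants, and we do not claim that every single step contracts by these factors.

The projectors in our slowest instances were designed for that purpose. A particular projector, such as the subgradient projector of a smooth constraint, may do better. For the same reason, Corollary 7.3 does not conflict with the favorable preliminary tests of overrelaxation reported in [1]. We have not determined the exact rates of relaxed AMAP or of underrelaxed CARM, and the averaging argument of Section 4 is a natural starting point for both.
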